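\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dmin}{\mathsf{d}_{\min}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\O}{\mathsf{O}}
\renewcommand{\o}{\mathsf{o}}
\newcommand{\tO}{\widetilde{\mathsf{O}}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Exact High-SNR Asymptotics and Optimal Inputs for the Entropy-Constrained Gaussian Channel}
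\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the capacity of the Gaussian channel with power and entropy constraints approaches the entropy budget $h$ at high signal-to-noise ratio (SNR). The gap is $K_h\sqrt{\pi/t}\,e^{-t}(1+\O(1/t))$ as $t\to\infty$, where $K_h$ and $t/\snr$ are explicit functions of $h$. The estimate is uniform over all $h$ bounded away from zero, so $h$ may grow with the SNR. Girish, Shamai and Telatar had obtained the upper bound $\O(e^{-t})$ for fixed $h$. For fixed $h$, we also prove their conjectures that the capacity-achieving inputs converge to a discrete Gaussian and that their minimum distance determines the exponent. Finally, when $h$ lies a sufficiently large constant below the unconstrained capacity, we find the high-SNR capacity up to a vanishing error.
\end{abstract}

\section{Introduction}

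Let $Y=X+Z$ be the output of a real channel whose noise $Z\sim\calN(0,1/\snr)$ is independent of the input $X$. With unit average power, the capacity is $C_G(\snr)=\frac12\log(1+\snr)$. Girish, Shamai and Telatar~\cite{GST25} modeled a transmitter fed through a link of finite rate by also limiting the input entropy. This leads to
\[
C_H(h,\snr)=\sup\{I(X;Y):\ \bbE[X^2]\le1,\ H(X)\le h\}.
\]
The supremum is attained, and a maximizer has entropy $h$~\cite[Proposition~1]{GST25}.

The same authors studied the high-SNR regime in~\cite{GST26}. Their main theorem says that, for fixed $h$, a discrete Gaussian on a lattice $\dist_h\bbZ$ is eventually at least as good as any other fixed input, and that
\begin{equation}\label{eq:old}
h-C_H(h,\snr)=\O\big(\exp(-\snr\,\dist_h^2/8)\big).
\end{equation}
The maximizer, however, depends on the SNR, so a comparison of fixed inputs gives no lower bound on this gap. They conjectured that the maximizers converge weakly to the discrete Gaussian, and that the exponent of their conditional entropy is the limit of one eighth of their squared minimum distance.

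We replace \eqref{eq:old} by an asymptotic equality with an explicit constant. It holds uniformly over $h\ge h_0$, for any $h_0>0$, and in this range it covers every joint scaling of $h$ and $\snr$ for which the gap vanishes. The discrete Gaussian attains the exponent but not the constant, which requires its spacings to be adjusted at order $1/\snr$. We also prove both conjectures. Lastly, we treat the boundary regime $h=C_G(\snr)-b$, in which the gap does not vanish, and compute its limit for every sufficiently large constant $b$.

\subsection{Prior work}

The closest work is~\cite{GST26}. We take from it the discrete Gaussian candidate and the use of Poisson summation to compare shifted lattices. For a fixed finite constellation, Alvarado et al.~\cite[Theorem~1]{ABAK14} found the exact asymptotics of $H(X\mid Y)$. Lemma~\ref{lem:pair} below is a nonasymptotic form of their two-point case. Wu and Verd\'u~\cite{WV10} proved weak convergence of the optimal inputs under a cardinality constraint. Converse bounds on $C_H$ follow from the $F_I$ curves of Calmon, Polyanskiy and Wu~\cite{CPW18}, and were used in~\cite{GST25} for $h\to0$ and $h\to\infty$ at fixed SNR.

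Discrete Gaussian signaling is well established~\cite{KP93,LB14}, and the limit in Theorem~\ref{thm:limit} is the capacity of a mod-lattice channel~\cite{FTC00}. The new part of that theorem is its converse. That unequal spacings can help at finite SNR is known for the error probability of equiprobable signals~\cite{Mak06}. Our converse for Theorem~\ref{thm:gap} uses a telescoping potential, an idea from the study of ground states of one-dimensional particle chains~\cite{CG86}. We also use the bound underlying the Arimoto--Blahut algorithm~\cite{Ari72,Bla72}: for every decoder, that is, every conditional distribution $\hat P$,
\begin{equation}\label{eq:dec}
H(X\mid Y)\le\bbE[-\log\hat P(X\mid Y)].
\end{equation}

\subsection{Notation}

Logarithms are natural. We write $\dmin(X)$ for the infimum of the distances between distinct atoms of $X$, and $Q$ for the standard Gaussian tail function. The letters $c,C$ denote positive constants that may change between occurrences. The relation $a\asymp a'$ means $ca'\le a\le Ca'$, and $a\sim a'$ means $a/a'\to1$.

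\section{Main results}\label{sec:main}

As in~\cite{GST26}, put $L(\lambda)=\log\sum_{i\in\bbZ}e^{-\lambda i^2}$, let $\lambda_h$ solve $L(\lambda)-\lambda L'(\lambda)=h$, and let $\dist_h=(-L'(\lambda_h))^{-1/2}$. Define
\[
g(x)=e^{-\lambda_hx^2-L(\lambda_h)},\qquad t=\snr\,\dist_h^2/8 .
\]
The discrete Gaussian $\calN_{\dist_h\bbZ}(\lambda_h)$ puts mass $g(i)$ at $i\dist_h$. It has unit power and entropy $h$. To the pair of neighbors $(i,i+1)$ we attach the weights
\[
q_i=\sqrt{g(i)g(i+1)},\qquad w_i=\dist_h^2\sum_{j>i}j\,g(j).
\]
The first measures how often the two atoms are confused, and the second the power needed to move them apart. Both are positive and invariant under $i\mapsto-i-1$, and $\sum_iw_i=\dist_h^2\sum_jj^2g(j)=1$. Set
\[
K_h=\prod_{i\in\bbZ}\Big(\frac{q_i}{w_i}\Big)^{w_i},\qquad u_i=\log\frac{q_i}{K_hw_i},
\]
so that $\sum_iw_iu_i=0$.

\begin{theorem}[Exact asymptotics of $C_H$]\label{thm:gap}
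Fix $h_0>0$. As $t=\snr\,\dist_h^2/8\to\infty$, uniformly over $h\ge h_0$,
\[
C_H(h,\snr)=h-K_h\sqrt{\frac\pi t}\,e^{-t}\big(1+\O(1/t)\big).
\]
\end{theorem}
\begin{proof}
See Sections~\ref{sec:ach} and~\ref{sec:conv}.
\end{proof}

\begin{corollary}[Fixed and growing entropy]\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $h>0$ and $X\sim\calN_{\dist_h\bbZ}(\lambda_h)$, the ratio of $h-I(X;Y)$ to $h-C_H(h,\snr)$ tends to $K_h^{-1}\sum_iq_i>1$ as $\snr\to\infty$.
\item[(b)] Along any sequence with $h\ge h_0>0$, we have $h-C_H(h,\snr)\to0$ if and only if $t\to\infty$, or equivalently $C_G(\snr)-h\to\infty$.
\item[(c)] If $h=\frac\alpha2\log\snr$ with $0<\alpha<1$ fixed, then as $\snr\to\infty$,
\[
h-C_H(h,\snr)\sim\frac2{\sqrt e}\,\snr^{-(1-\alpha)/2}\exp\Big(-\frac{\pi e}4\,\snr^{1-\alpha}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:high}.
\end{proof}

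Since the discrete Gaussian is the best fixed input~\cite[Theorem~1]{GST26}, part (a) shows that no fixed input attains $K_h$. The loss can be small: the ratio is about $1.01$ when $\lambda_h=3/2$. The next theorem describes the true maximizers.

\begin{theorem}[Capacity-achieving distributions]\label{thm:opt}
Fix $h>0$, and let $X^*_\snr$ be any input attaining $C_H(h,\snr)$. As $\snr\to\infty$,
\[
\dmin(X^*_\snr)=\dist_h\big(1+\O(t^{-1}\log t)\big).
\]
List its atoms as $\dist_hx_i$ in increasing order, with $x_0$ nearest to the origin, and let $p_i$ be their masses. For each fixed $i\in\bbZ$, the $i$th atom exists at all large $\snr$, and
\[
p_i=g(i)+\O(1/t),\qquad x_i=i+\O(1/t),\qquad x_{i+1}-x_i=1+\frac{u_i}{2t}+\O(t^{-3/2}).
\]
In particular, $X^*_\snr$ converges weakly to $\calN_{\dist_h\bbZ}(\lambda_h)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:opt}.
\end{proof}

The last assertion is the conjecture in~\cite[Section~2]{GST26}. Theorems~\ref{thm:gap} and~\ref{thm:opt} also show that $-\snr^{-1}\log H(X^*_\snr\mid X^*_\snr+Z)$ and $\dmin(X^*_\snr)^2/8$ both tend to $\dist_h^2/8$, which proves the conjecture in~\cite[Section~4]{GST26}.

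If $C_G(\snr)-h$ is held constant, then $t$ stays bounded and the error term in Theorem~\ref{thm:gap} does not vanish. When the constant is large enough, we can still find the limit exactly.

\begin{theorem}[Entropy within a constant of capacity]\label{thm:limit}
There is an absolute constant $b_0$ such that, for every fixed $b\ge b_0$,
\[
\lim_{\snr\to\infty}\Big[C_G(\snr)-C_H\big(C_G(\snr)-b,\snr\big)\Big]=\int_0^1f_b(y)\log f_b(y)\d y,
\]
where $f_b$ is the density of a $\calN(0,e^{-2b}/(2\pi e))$ variable reduced modulo $1$. The discrete Gaussian inputs attain this limit.
\end{theorem}
\begin{proof}
See Section~\ref{sec:high}.
\end{proof}

\section{Technical details}

Section~\ref{sec:pre} bounds the conditional entropy and shows that maximizing a Lagrangian forces the atoms apart. Section~\ref{sec:ach} constructs an input attaining $K_h$. Section~\ref{sec:conv} proves the converse with remainder terms, which Section~\ref{sec:opt} uses to locate the maximizers. Section~\ref{sec:high} treats large entropies.

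Throughout, we divide $X$ and $Z$ by $\dist_h$ and write $\lambda=\lambda_h$, $v=\dist_h^{-2}$ and $K=K_h$. The constraints become $\bbE[X^2]\le v$ and $H(X)\le h=L(\lambda)+\lambda v$, and the noise has density $\varphi(y)=\sqrt{4t/\pi}\,e^{-4ty^2}$. We denote $h-C_H$ by $\Gamma=\Gamma(h,t)$. By data processing, it is nonincreasing in $t$.

We always take $t$ sufficiently large. Until the end of Section~\ref{sec:conv}, constants and thresholds depend only on $h_0$. Since $L-\lambda L'$ is decreasing, we have $\lambda\le\lambda_{h_0}$. Comparing sums with integrals then gives $g(0)\asymp\sqrt\lambda$ and $\lambda v\asymp1$.

\subsection{Conditional entropy and separation of atoms}\label{sec:pre}

Let $\mu$ be a finite measure with masses $p_i$ at points $x_i$, not necessarily of total mass one. Put $a_i(y)=p_i\varphi(y-x_i)$ and $f=\sum_ia_i$, and define
\[
\calH(\mu)=\int_\bbR\sum_ia_i\log\frac f{a_i}\d y,\qquad
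\varepsilon_i=\int_\bbR\varphi(y-x_i)\Big(1-\frac{a_i}f\Big)\d y.
\]
For a probability measure, $\calH(\mu)=H(X\mid Y)$. The integrand of $\calH$ is homogeneous of degree one and nondecreasing in each $a_i$, and $\sum_ip_i\varepsilon_i\le\calH(\mu)$.

Let $B(p,p',\Delta)$ be the value of $\calH$ for two atoms of masses $p,p'$ at distance $\Delta$. Let $B^\circ(p,p',\Delta)$ be the same integral restricted to the interval between them. Monotonicity and the inequality $\log(1+\sum_js_j)\le\sum_j\log(1+s_j)$, for $s_j\ge0$, show that for an increasing sequence of atoms,
\begin{equation}\label{eq:sand}
\sum_iB^\circ(p_i,p_{i+1},x_{i+1}-x_i)\le\calH(\mu)\le\sum_{i<j}B(p_i,p_j,x_j-x_i).
\end{equation}
Similarly, for measures with disjoint sets of atoms,
\begin{equation}\label{eq:split}
0\le\calH(\mu+\mu')-\calH(\mu)-\calH(\mu')\le\sum_{i,j}B(p_i,p'_j,|x_i-x'_j|).
\end{equation}

\begin{lemma}[Two atoms]\label{lem:pair}
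Let $A(\Delta)=\sqrt{\pi/t}\,e^{-t\Delta^2}/\Delta$. Then $B(p,p',\Delta)\le\sqrt{pp'}A(\Delta)$. If $p,p'>0$ and $t\Delta^2\ge1$, then
\[
B^\circ(p,p',\Delta)\ge\sqrt{pp'}A(\Delta)\Big(1-\frac{C+\log^2(p'/p)}{16t\Delta^2}\Big).
\]
\end{lemma}
\begin{proof}
Place the atoms at $0$ and $\Delta$, and let $l=\log(p'/p)$. The integrand is $\sqrt{a_1a_2}\,k(z)$, where
\[
z=\log\frac{a_2}{a_1}=l+8t\Delta\Big(y-\frac\Delta2\Big),\qquad k(z)=e^{z/2}\log(1+e^{-z})+e^{-z/2}\log(1+e^z).
\]
We have $\int k=2\int_0^\infty s^{-3/2}\log(1+s)\d s=4\pi$. Let $\zeta$ have the even density $k/(4\pi)$, and put $T=(\zeta-l)^2/(16t\Delta^2)$. Changing variables from $y$ to $z$ gives
\[
B=\sqrt{pp'}A(\Delta)\,\bbE[e^{-T}],\qquad B^\circ=\sqrt{pp'}A(\Delta)\,\bbE\big[e^{-T}\one\{T\le t\Delta^2\}\big].
\]
If $t\Delta^2\ge1$, then $e^{-T}\one\{T\le t\Delta^2\}\ge1-T$. The claims follow with $C=\bbE[\zeta^2]$.
\end{proof}

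Set $\delta=t^{-3/4}$. We call a set of atoms \emph{separated} if their mutual distances are at least $1-\delta$.

\begin{lemma}[Separation]\label{lem:sep}
\leavevmode
\begin{enumerate}
\item[(a)] If $i\ne j$ and $\varepsilon_i,\varepsilon_j\le t^4e^{-t}$, then $|x_i-x_j|\ge1-Ct^{-1}\log t\ge1-\delta$.
\item[(b)] Fix $0<\theta\le t^4e^{-t}$, finitely many points $x_i$ (possibly repeated), and real numbers $\gamma_i$. Then $\sum_ip_i(\gamma_i-\log p_i)-\calH/\theta$ attains its maximum over $p_i\ge0$. At every maximizer, the atoms of positive mass are separated.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Delta=|x_i-x_j|$, and assume $\Delta\le1$. Since $a_i+a_j\le f$,
\[
\varepsilon_i+\varepsilon_j\ge\int\min\{\varphi(y-x_i),\varphi(y-x_j)\}\d y=2Q(\sqrt{2t}\,\Delta)\ge ct^{-1/2}e^{-t\Delta^2}.
\]
Taking logarithms gives the claim.

(b) The function is continuous and tends to $-\infty$ as $\max_ip_i\to\infty$. For $p_i>0$ we have $\partial^2\calH/\partial p_i^2=-\varepsilon_i/p_i$, so its second derivative in $p_i$ is $(\varepsilon_i/\theta-1)/p_i$. At a maximizer this forces $\varepsilon_i\le\theta$, and (a) applies.
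\end{proof}

\subsection{Achievability with unequal spacings}\label{sec:ach}

We first extend the weights to real $x\ge-1$. Let
\[
q(x)=\sqrt{g(x)g(x+1)},\qquad\Omega(x)=2\lambda\sum_{k\ge1}(x+k)g(x+k),\qquad u(x)=\log\frac{2\lambda v\,q(x)}{K\Omega(x)}.
\]
Then $\Omega(i)=2\lambda vw_i$ and $u(i)=u_i$. For $y\ge1$ we have $g(y)-g(y+1)\le3\lambda yg(y)$. For $y\ge0$ we have $g(y-\frac12)-g(y+\frac12)=2e^{-\lambda/4}g(y)\sinh(\lambda y)\ge2e^{-\lambda/4}\lambda yg(y)$. Summing these inequalities gives
\begin{equation}\label{eq:Omega}
\tfrac23g(x+2)\le\Omega(x)\le e^{\lambda/2}q(x).
\end{equation}
The upper bound, Jensen's inequality and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:K}
2\lambda v\,e^{-\lambda/2}\le K\le\sum_iq_i\le1.
\end{equation}
Hence $K\asymp1$, $w_i\le Cg(i)$ for $i\ge0$, and $-C\le u(x)\le C(1+\lambda|x|)$.

Define $s_0=0$ and $s_{i+1}-s_i=u_i$, and put mass $g(i)$ at $i+s_i/(2t)$. These points are distinct, so the entropy is $h$. We have
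\[
\sum_ig(i)\,i\,s_i=v\sum_iw_iu_i=0,\qquad\sum_ig(i)s_i^2\le C\sum_ig(i)\,i^2(1+\lambda|i|)^2\le Cv.
\]
The power is therefore at most $v(1+C/t^2)$, and scaling by $(1+C/t^2)^{-1/2}$ gives a feasible input. Its spacings satisfy $\Delta_i\ge1-C/t$ and $t\Delta_i^2\ge t+u_i-C(1+|u_i|)/t$.

Now apply \eqref{eq:sand} and Lemma~\ref{lem:pair}. Since $\sum_i\sqrt{g(i)g(i+k)}\le1$ for every $k$, the non-adjacent pairs contribute $\O(e^{-2t})$. Since $q_ie^{-u_i}=Kw_i$, we obtain
\begin{equation}\label{eq:ach}
\Gamma\le KA(1)\sum_iw_ie^{C(1+|u_i|)/t}+\O(e^{-2t})=KA(1)\big(1+\O(1/t)\big).
\end{equation}
The last step uses $e^{y/t}\le1+e^y/t$ for $y\ge0$, and $\sum_iw_ie^{C|u_i|}=\O(1)$.

\subsection{Converse for SNR-dependent inputs}\label{sec:conv}

Let $\chi(r)=r\log r-r+1\ge0$, and choose the multiplier $\theta=tKA(1)/(\lambda v)\asymp\sqrt t\,e^{-t}$. Writing $p_i=r_ig(x_i)$, define
\[
\calJ(\mu)=\sum_ip_i\Big(1+\log\frac{g(x_i)}{p_i}\Big)-\frac{\calH(\mu)}\theta=\sum_ig(x_i)\big(1-\chi(r_i)\big)-\frac{\calH(\mu)}\theta.
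\]
If $\mu$ is the law of a feasible input, the first sum equals $1+H(X)-\lambda\bbE[X^2]-L(\lambda)\ge1-(h-H(X))$. As $\theta\le1$, it follows that
\begin{equation}\label{eq:feas}
\calJ(\mu)\ge1-\frac{h-I(X;Y)}\theta.
\end{equation}
We will bound $\calJ$ from above.

Call $(x_i)_{i\in\bbZ}$ a \emph{chain} if $1-\delta\le x_{i+1}-x_i\le2$ for all $i$ and $x_0$ is a point nearest to the origin. Every separated set lies in a chain: divide each spacing $\Delta>2$ into $\lfloor\Delta\rfloor$ equal parts, and continue past any extreme point in unit steps. The added points receive mass zero.

We orient the pairs of neighbors away from the origin. Put $(y_i,y_i')=(x_i,x_{i+1})$ for $i\ge0$ and $(y_i,y_i')=(-x_{i+1},-x_i)$ for $i<0$. Then $|y_i|\le y_i'$, and so $y_i\ge-1$. Finally, let
\[
z_i=2t(x_{i+1}-x_i-1)-u(y_i),\qquad\vartheta(x)=\sum_{k\in\bbZ}g(x+k).
\]
By Poisson summation,
\begin{equation}\label{eq:poisson}
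\vartheta(x)=\frac{\sum_{n\in\bbZ}e^{-\pi^2n^2/\lambda}\cos(2\pi nx)}{\sum_{n\in\bbZ}e^{-\pi^2n^2/\lambda}},
\end{equation}
so $\vartheta\le1$ on $\bbR$.

\begin{proposition}[Lagrangian bound with remainder]\label{prop:main}
For every finite measure $\mu$ carried by a chain,
\[
\calJ(\mu)\le1-\frac{\lambda v}t+\frac C{t^2}-\bigg[\frac{1-\vartheta(x_0)}2+\frac12\sum_ig(x_i)\chi(r_i)+\frac1{12t}\sum_i\Omega(y_i)\min\{z_i^2,1\}\bigg].
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:sep}(b) and Proposition~\ref{prop:main}, every finitely supported measure satisfies $\calJ\le1-\lambda v/t+C/t^2$. Let $\mu$ be the law of a feasible input, and let $\mu_n$ be its restriction to the first $n$ atoms in some enumeration. The sum in $\calJ(\mu)$ converges absolutely and $\calH(\mu_n)\le\calH(\mu)$, so $\calJ(\mu)\le\liminf_n\calJ(\mu_n)$. Now \eqref{eq:feas} gives
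\[
\Gamma\ge\theta\big(\lambda v/t-C/t^2\big)\ge KA(1)(1-C/t),
\]
which matches \eqref{eq:ach}.
\end{proof}

To prove the proposition, we bound the contribution of each pair of neighbors by the decrease of a potential $U$. For $x\ge-1$, set
\[
V(x)=\sum_{k\ge1}g(x+k),\qquad\psi=\Omega\cdot(1+u),\qquad W(x)=\sum_{k\ge0}\psi(x+k),\qquad U=V-\frac W{2t}.
\]
Note that $V'=-\Omega$.

Write $\tO(F)$ for a quantity bounded in absolute value by $Ce^{C\sqrt\lambda|x|}F$. Then $g(x+y)/g(x)$ and its reciprocal are $\tO(1)$ for $|y|\le3$. Also $g'=\tO(\sqrt\lambda\,g)$ and $g''=\tO(\lambda g)$. Since $g(x+k)\le g(x)e^{2\lambda k-\lambda k^2}$, summing a function that is $\tO(g)$ over the points $x+k$, $k\ge0$, gives $\tO(g/\sqrt\lambda)$. Together with \eqref{eq:Omega}, this yields in turn
\begin{equation}\label{eq:tame}
\frac\Omega g,\ \frac g\Omega,\ u=\tO(1),\qquad\Omega'=\tO(\sqrt\lambda\,g),\qquad u'=\tO(\sqrt\lambda),\qquad\psi'=\tO(\sqrt\lambda\,g),\qquad W'=\tO(g).
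\end{equation}

\begin{lemma}[One pair of neighbors]\label{lem:step}
Let $|x|\le x'=x+1+\eta$ with $-\delta\le\eta\le1$, and put $z=2t\eta-u(x)$. For $r,r'\ge0$, let
\[
P=\tfrac14g(x)\chi(r)+\tfrac14g(x')\chi(r')+\theta^{-1}B^\circ\big(rg(x),r'g(x'),1+\eta\big).
\]
Then
\[
g(x')-P\le U(x)-U(x')-\frac{\Omega(x)}{12t}\min\{z^2,1\}+\tO\big(g(x)/t^2\big).
\]
\end{lemma}
\begin{proof}
Abbreviate $\Omega=\Omega(x)$. Since $V(x'-1)=g(x')+V(x')$, the claim is that
\[
T:=P+\int_x^{x+\eta}\Omega(y)\d y-\frac{W(x)-W(x')}{2t}\ \ge\ \frac\Omega{12t}\min\{z^2,1\}-\tO(g/t^2).
\]
By \eqref{eq:tame},
\begin{equation}\label{eq:taylor}
\int_x^{x+\eta}\Omega(y)\d y=\Omega\eta+\tO(\Omega\eta^2),\qquad W(x)-W(x')=\Omega\,(1+u(x))+\tO(\Omega|\eta|).
\end{equation}
Let $M=C_1e^{C_1\sqrt\lambda|x|}$, with $C_1$ large enough to dominate the $\tO$ factors in cases (a) and (b) below. We always have $T\ge-\tO(g)$. If $M>t^{1/10}$, then $1\le M^{20}/t^2$ and the claim follows. Assume from now on that $M\le t^{1/10}$.

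\paragraph{(a) The case $\eta>\delta$.} Here $T\ge\delta\Omega/M-M\Omega/t\ge\Omega/t$, which suffices.

\paragraph{(b) The case $|\eta|\le\delta$.} Since $\eta=(z+u(x))/(2t)$, we have $|\eta|+t\eta^2=\tO((1+z^2)/t)$. The choice of $\theta$ gives $q(x)A(1)/\theta=\Omega e^{u(x)}/(2t)$. Lemma~\ref{lem:pair} therefore implies
\[
\theta^{-1}B^\circ\big(g(x),g(x'),1+\eta\big)\ge\frac\Omega{2t}e^{-z}(1-\omega),\qquad0\le\omega\le1,\quad\omega=\tO\Big(\frac{1+z^2}t\Big).
\]
Let $\rho=\min\{z^2,|z|\}$ and $\sigma=\max\{0,1-z+\rho/3\}$. Then $\sigma\le e^{-z}$ and $\sigma\le1+2|z|$. Put $s=\Omega\sigma(1-\omega)/(2t)$, $\bar r=\min\{r,r',1\}$ and $\bar g=\min\{g(x),g(x')\}$. The function $B^\circ$ is monotone and homogeneous in the masses, and $\chi(y)\ge(1-y)^2/2$ on $[0,1]$. Hence
\[
P\ge\tfrac18\bar g(1-\bar r)^2+\bar rs\ge s-2s^2/\bar g\ge\frac\Omega{2t}\Big[\sigma-\tO\Big(\frac{1+|z|^3}t\Big)\Big].
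\]
Combining this with \eqref{eq:taylor} and $z-1+\sigma\ge\rho/3$, we get
\[
T\ge\frac\Omega{2t}\Big[\frac\rho3-\frac{M(1+|z|^3)}t\Big].
\]
Finally, $|z|\le2t\delta+M\le3t^{1/4}$, so $M|z|^3/t\le9M\rho/\sqrt t\le\rho/6$. Thus $T\ge\Omega\rho/(12t)-M\Omega/(2t^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lem:step} to every pair $(y_i,y_i')$ and add. The potential telescopes on each side of $x_0$, and $U(x)\to0$ as $x\to\infty$. The errors sum to $\O(t^{-2})$, because the points are separated and $g(x)\le C\sqrt\lambda\,e^{-\lambda x^2}$. Each point belongs to two pairs, so half of each term $g(x_i)\chi(r_i)$ is left unused. With $\Psi(x)=W(x)+W(-x)$, the lower bound in \eqref{eq:sand} gives
\[
\calJ(\mu)\le\vartheta(x_0)-\frac{\Psi(x_0)}{2t}+\frac C{t^2}-\frac12\sum_ig(x_i)\chi(r_i)-\frac1{12t}\sum_i\Omega(y_i)\min\{z_i^2,1\}.
\]
We have $\Psi(0)=2\lambda v\sum_iw_i(1+u_i)=2\lambda v$. Lemma~\ref{lem:shift} below implies $|\Psi(x_0)-\Psi(0)|/(2t)\le\frac12(1-\vartheta(x_0))+C/t^2$, which completes the proof.
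\end{proof}

The next lemma is easy for fixed $h$. Its uniform version needs care, because shifting the lattice costs only about $e^{-\pi^2/\lambda}$ when $\lambda$ is small.

\begin{lemma}[Dependence on the shift]\label{lem:shift}
For $|x|\le1$, we have $|\Psi(x)-\Psi(0)|\le C\sqrt{1-\vartheta(x)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:poisson}, $1-\vartheta(x)\ge ce^{-\pi^2/\lambda}\operatorname{dist}(x,\bbZ)^2$. Also $\Psi(\pm1)=\Psi(0)$, because $\psi(-1)=\psi(0)$. It is therefore enough to show $|\Psi'|\le Ce^{-\pi^2/(2\lambda)}$ on $[-1,1]$. For $\lambda$ bounded away from zero this follows from \eqref{eq:tame}, so let $\lambda$ be small.

\paragraph{(a) Analytic continuation.} Let $T=\pi/(2\lambda)$. On the half-strip $\Re m\ge-2$, $|\Im m|\le T$, consider
\[
R(m)=\frac{\Omega(m-\frac12)}{g(m)}=\sum_{y=\frac12,\frac32,\dots}2\lambda(m+y)e^{-2\lambda my-\lambda y^2}.
\]
Let $\zeta=\lambda m+\sqrt\lambda(1+\mathrm i\xi)$ and $\nu(\mathrm d\xi)=\pi^{-1/2}e^{(1+\mathrm i\xi)^2}\d\xi$ for $\xi\in\bbR$. Then $\Re\zeta\ge\sqrt\lambda/2$, and a Gaussian integral gives $e^{-2\lambda my-\lambda y^2}=\int e^{-2\zeta y}\nu(\mathrm d\xi)$. Differentiating in $y$ and summing a geometric series, we find
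\[
R(m)=\int S(\zeta)\,\nu(\mathrm d\xi),\qquad S(\zeta)=\frac\zeta{\sinh\zeta}.
\]
On the strip $|\Im\zeta|\le\pi/2+1$, we have $|S(\zeta)|\asymp(1+|\zeta|)e^{-|\Re\zeta|}$ and $|S'/S|\le C$. For $|\xi|\le\lambda^{-1/2}$, it follows that $S(\zeta)/S(\lambda m)=1+\O(\sqrt\lambda(1+|\xi|))$. For other $\xi$, the ratio is $\O((1+|\xi|)/\sqrt\lambda)$, since $|\sinh\zeta|\ge\sinh\Re\zeta$. The measure $\nu$ has total mass one and Gaussian tails, so uniformly on the half-strip,
\begin{equation}\label{eq:R}
R(m)=S(\lambda m)\big(1+\O(\sqrt\lambda)\big).
\end{equation}
Thus $\log R$ is analytic there, and $R$ and $R\log R$ are bounded. Moreover,
\[
\psi(m-\tfrac12)=g(m)R(m)\big(\gamma-\log R(m)\big),\qquad\gamma=1+\log(2\lambda v/K)-\lambda/4=\O(1).
\]
Consequently $\Psi$ extends analytically to the rectangle $|\Re z|\le\frac32$, $|\Im z|\le T$, where $|\Psi|\le Ce^{\lambda T^2}$.

\paragraph{(b) Approximate periodicity.} Let $m=x+\mathrm iy$ with $|x|\le1$ and $|y|\le T$. The series for $\Omega$ gives $g(m)(R(m)-R(-m))=-\vartheta'(m-\frac12)$. By \eqref{eq:R}, both $\log R(m)$ and $\log R(-m)$ lie within $\O(\sqrt\lambda)$ of the bounded number $\log S(\lambda m)$. Their difference is thus $\O(|R(m)-R(-m)|)$. Using \eqref{eq:poisson} in the last step, we obtain
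\[
|\Psi(m+\tfrac12)-\Psi(m-\tfrac12)|=|\psi(-m-\tfrac12)-\psi(m-\tfrac12)|\le C|\vartheta'(m-\tfrac12)|\le Ce^{-\pi^2/\lambda+2\pi|y|}.
\]

\paragraph{(c) A contour integral.} Integrating around the rectangle $|\Re z-x|\le\frac12$, $|\Im z|\le T$ gives
\[
\Psi'(x)=\frac1{2\pi\mathrm i}\oint\frac{\pi^2\Psi(z)}{\sin^2\pi(z-x)}\d z.
\]
The horizontal sides contribute $\O(e^{\lambda T^2-2\pi T})=\O(e^{-3\pi^2/(4\lambda)})$. The kernel equals $\pi^2/\cosh^2(\pi y)$ on both vertical sides, so by (b) they contribute $\O(Te^{-\pi^2/\lambda})$ together. Both terms are $\O(e^{-\pi^2/(2\lambda)})$.
\end{proof}

\subsection{Capacity-achieving distributions}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Constants may now depend on $h$, and on the index of an atom when that index is fixed. Let $X$ be a maximizer, with law $\mu$. Call an atom \emph{good} if $\varepsilon_i\le t^4e^{-t}$, and \emph{bad} otherwise. We first locate the good atoms and then show that there are no others.

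\paragraph{(a) Good atoms.} Since $\sum_ip_i\varepsilon_i\le\Gamma\le e^{-t}$, the bad atoms have total mass $m\le t^{-4}$. If $m>0$, the input conditioned on being bad has power at most $v/m$, and hence mutual information at most $\frac12\log(1+8tv/m)$. By monotonicity of $\calH$, its conditional entropy is at most $\Gamma/m$. Therefore
\[
\sum_{\text{bad}}p_i\log\frac e{p_i}\le m\log\frac em+\Gamma+\frac m2\log\Big(1+\frac{8tv}m\Big)=\O(t^{-3}).
\]
Let $\mu'$ be the restriction of $\mu$ to the good atoms. Since $g\le1$, we get from \eqref{eq:feas} and \eqref{eq:ach} that
\[
\calJ(\mu')\ge\calJ(\mu)-\O(t^{-3})\ge1-\lambda v/t-\O(t^{-2}).
\]
By Lemma~\ref{lem:sep}(a), $\mu'$ is carried by a chain $(x_i)$. The bracket in Proposition~\ref{prop:main} is then $\O(t^{-2})$.

Since $|x_i|\le2|i|+1$, the weights $g(x_i)$ and $\Omega(y_i)$ are bounded below for fixed $i$. We conclude that
\[
\operatorname{dist}(x_0,\bbZ)=\O(1/t),\qquad r_i=1+\O(1/t),\qquad z_i=\O(t^{-1/2}).
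\]
In particular $x_i$ has positive mass and $x_{i+1}-x_i=1+\O(1/t)$. As $x_0$ is nearest to the origin, $|x_0|\le\frac12+\O(1/t)$. Hence $x_0=\O(1/t)$ and $x_i=i+\O(1/t)$. Thus $u(y_i)=u_i+\O(1/t)$, and the three expansions in the theorem hold for the good atoms.

\paragraph{(b) Sensitivity to the noise variance.} Let $N=\sqrt{8t}\,Z\sim\calN(0,1)$ and $\ell=-\log P_{X|Y}(X\mid Y)$. Since $f\le\varphi(0)$, we have $0\le\ell\le-\log P_X(X)+N^2/2$. By independence of $X$ and $N$, for all $R\ge0$,
\begin{equation}\label{eq:tail}
\bbE\big[(1+N^4)e^{N^2/t}(1+\ell)\one\{N^2>R\}\big]\le Ce^{-R/3}.
\end{equation}
We have $\bbE[\ell]\le\Gamma$, and $e^{-2t}\le\Gamma$ by Theorem~\ref{thm:gap}. Splitting at $R=6t$ therefore gives
\begin{equation}\label{eq:mom}
\bbE[(1+N^2)\ell]\le Ct\Gamma,\qquad\bbE[(1+N^4)e^{N^2/t}\ell]\le Ct^2\Gamma.
\end{equation}
Multiplying the noise variance by $e^\beta$ is the change of measure with density $\Lambda_\beta=\exp(-\beta/2+(1-e^{-\beta})N^2/2)$. Let $\nu=\frac12\bbE[(N^2-1)\ell]$. Use the same input and decoder at the new variance. For $0\le\beta\le1/t$, the bounds \eqref{eq:dec} and \eqref{eq:mom} and Taylor's theorem give
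\[
\Gamma(h,te^{-\beta})-\Gamma\le\bbE[(\Lambda_\beta-1)\ell]\le\beta\nu+Ct^2\beta^2\Gamma.
\]
At $\beta=t^{-3/2}$, the left side is $\Gamma\cdot(t^{-1/2}+\O(1/t))$ by Theorem~\ref{thm:gap}. Together with \eqref{eq:mom}, this shows
\begin{equation}\label{eq:nu}
t\Gamma/2\le\nu\le Ct\Gamma.
\end{equation}

\paragraph{(c) Absence of bad atoms.} Suppose $x_*$ is bad, with mass $p_*$ and $\varepsilon_*>t^4e^{-t}$. The constants below do not depend on this atom. Put $\kappa=p_*\log(e/p_*)$, so that $\kappa^2\log(e/p_*)\le Cp_*$. For small $\tau$, replace the masses $p_*,p_0,p_1$ by
\[
p_*(1+\tau),\qquad p_0+a(\tau),\qquad p_1-a(\tau)-\tau p_*.
\]
By (a), $p_0$ and $p_1$ are bounded below and $\log(p_0/p_1)\to\lambda>0$. The implicit function theorem gives a smooth $a$, with $a(0)=0$, that keeps the entropy constant. Let dots denote derivatives at $\tau=0$. Differentiating the entropy once and twice gives $\dot a=\O(\kappa)$ and $\ddot a=\O(p_*+\kappa^2)=\O(p_*)$.

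Let $e^{\beta(\tau)}$ be the factor by which the power changes. Scaling back to the original power gives a feasible input, and is equivalent to multiplying the noise variance by $e^{\beta(\tau)}$. Let $D_\tau$ be the product of $\Lambda_{\beta(\tau)}$ and the ratio of the new mass to the old mass at $X$. Write $\one_*=\one\{X=x_*\}$ and $P_*=\bbE[\one_*\mid Y]$. The decoder that multiplies the posterior of $x_*$ by $1+\tau$ and renormalizes has loss
\[
\ell_\tau=\ell+\log(1+\tau P_*)-\one_*\log(1+\tau).
\]
By \eqref{eq:dec} and the optimality of $X$, the function $\bbE[D_\tau\ell_\tau]$ has a local minimum at $0$. The bound on $\ell$ in (b) justifies differentiating it twice under the expectation. We have
\[
\dot\ell=P_*-\one_*,\qquad\ddot\ell=\one_*-P_*^2,\qquad\dot D=\one_*+\tfrac12\dot\beta(N^2-1)+\O(\kappa).
\]

The first-order condition reads $\bbE[\one_*\ell]+\dot\beta\nu=\O(\kappa\Gamma)$. Also $\dot\beta=(p_*x_*^2+\O(\kappa))/\bbE[X^2]\ge-C\kappa$. With \eqref{eq:nu} and $\ell\ge0$, these imply
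\[
\dot\beta=\O(\kappa),\qquad\bbE[\one_*\ell]\le C\kappa t\Gamma.
\]
It follows that $\ddot\beta=\O(|\ddot a|+\dot\beta^2)=\O(p_*)$ and $|\ddot D|\le Cp_*(1+N^4)+C\kappa\one_*(1+N^2)$.

Now $\bbE[\ddot\ell]=p_*\varepsilon_*$ and $\bbE[\one_*\dot\ell]=-p_*\varepsilon_*$. The second-order condition $\bbE[\ddot\ell+2\dot D\dot\ell+\ddot D\ell]\ge0$ and \eqref{eq:mom} therefore give
\[
p_*\varepsilon_*\le C\kappa\,\bbE[(1+N^2)G]+Cp_*t^2\Gamma,\qquad G=|P_*-\one_*|+\one_*\ell\le1+\ell.
\]
Here $\bbE[G]=2p_*\varepsilon_*+\bbE[\one_*\ell]\le3\bbE[\one_*\ell]\le C\kappa t\Gamma$. Using \eqref{eq:tail} with $R=6t+3\log(1/p_*)$, we obtain
\[
p_*\varepsilon_*\le C\kappa^2\big(t+\log(1/p_*)\big)t\Gamma+Cp_*t^2\Gamma\le Cp_*t^2\Gamma.
\]
This contradicts $\varepsilon_*>t^4e^{-t}$.

All atoms are therefore good. Lemma~\ref{lem:sep}(a) and part (a) give $1-Ct^{-1}\log t\le\dmin(X)\le1+C/t$. Weak convergence follows from the expansions, since $\sum_ig(i)=1$.
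\end{proof}

\subsection{High-entropy regimes}\label{sec:high}

Poisson summation gives $e^{L(\lambda)}=\sqrt{\pi/\lambda}\sum_ne^{-\pi^2n^2/\lambda}$. Differentiating this identity shows that, as $h\to\infty$,
\begin{equation}\label{eq:large}
2\lambda v=1+\O(e^{-1/\lambda}),\qquad\dist_h^2=2\pi e^{1-2h}\big(1+\O(e^{-1/\lambda})\big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By \eqref{eq:sand} and Lemma~\ref{lem:pair}, the discrete Gaussian has $H(X\mid Y)\sim A(1)\sum_iq_i$. Jensen's inequality in \eqref{eq:K} is strict, because $q_i/w_i\to\infty$ as $i\to\infty$.

(b) The first equivalence follows from Theorem~\ref{thm:gap}, from $K\asymp1$, and from the monotonicity of $\Gamma$ in $t$. The second follows from $t\asymp\snr\,e^{-2h}$.

(c) Here $\lambda\asymp\snr^{-\alpha}$. Thus \eqref{eq:large} gives $t=\frac{\pi e}4\snr^{1-\alpha}+\o(1)$, and \eqref{eq:K} gives $K\to1$.
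\end{proof}

For Theorem~\ref{thm:limit} the parameter $t$ stays bounded, so we must account for all interactions between atoms. We do this by a convexity argument. From now on, $c$ and $C$ are absolute constants.

For $i\ne j$, put $m_{ij}=\int a_ia_j/f$. Suppose that the masses lie in $[c,2]$ and the spacings $\Delta_k=x_{k+1}-x_k$ lie in $[\frac34,2]$. Then $f(y)\le Ca_i(y)$ whenever $x_i$ is an atom nearest to $y$, and
\begin{equation}\label{eq:m}
m_{ij}\le CA(|x_i-x_j|),\qquad m_{k,k+1}\ge ct^{-1/2}e^{-t\Delta_k^2}.
\end{equation}
The first bound holds because $m_{ij}\le\int a_ia_j/(a_i+a_j)\le B(p_i,p_j,|x_i-x_j|)$. The second holds because $a_k\asymp a_{k+1}\asymp f\asymp\sqrt t\,e^{-t\Delta_k^2}$ within $1/t$ of the midpoint of the two atoms.

For unit masses on $\bbZ$, denote $f$ and $m_{ij}$ by $f^\bbZ$ and $m^\bbZ_{ij}$, and define
\[
E=E(t)=\int_\bbR\varphi\log\frac{f^\bbZ}\varphi,\qquad\theta_*=8t\sum_{j\ge1}j^2m^\bbZ_{0j}.
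\]
By \eqref{eq:m}, $\theta_*\asymp\sqrt t\,e^{-t}$. As in \eqref{eq:sand}, $E\le\sum_{j\ge1}A(j)\le C\theta_*/t$. For a measure with atoms $x_1\le\dots\le x_N$, let
\[
\Phi(\mu)=\frac{\calH(\mu)}{\theta_*}+\sum_ip_i\Big(\log p_i-1-\frac E{\theta_*}\Big)+x_N-x_1.
\]

\begin{proposition}[Optimality of the lattice]\label{prop:lattice}
Fix $t$ larger than a suitable absolute constant. The infimum $\Phi_n$ of $\Phi$ over measures with at most $n$ atoms is $\o(n)$ as $n\to\infty$.
\end{proposition}
\begin{proof}
A single unit atom shows $\Phi_n<0$, so we need only a lower bound. Integration by parts gives $\partial\calH/\partial x_j=8t\sum_{i\ne j}(x_i-x_j)m_{ij}$. In terms of masses and spacings, it follows that
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial p_k}=\log p_k+\frac{e_k-E}{\theta_*},\qquad
\frac{\partial\Phi}{\partial\Delta_k}=1-\frac{8t}{\theta_*}\sum_{i\le k<j}(x_j-x_i)m_{ij},
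\end{equation}
where $e_k=\int\varphi(y-x_k)\log(f/a_k)\d y\ge0$.

\paragraph{(a) Locating a minimizer.} Allow zero masses and zero spacings. Then $\Phi$ is continuous and coercive in these variables, so it has a minimizer $\mu$. Discard the atoms of mass zero, and let $N\le n$ be the number that remain. They are separated by Lemma~\ref{lem:sep}(b). The derivatives \eqref{eq:grad} vanish, so $p_k\le e^{E/\theta_*}\le2$. If $N=1$, then $\Phi(\mu)\ge-2$, so assume $N\ge2$.

No spacing exceeds $2$. Otherwise, translate the atoms on one side to shrink it to $\frac32$. This saves length at least $\frac12$, while $\calH/\theta_*$ grows by at most $Ce^{-2t}/\theta_*$, by \eqref{eq:split} and Lemma~\ref{lem:pair}.

Also $p_k\ge c$ for every $k$. To see this, delete atom $k$ and, if it is interior, shrink the merged spacing to $\frac32$. This saves length at least $\frac13$ and costs at most $p_k(2-\log p_k)+Ce^{-2t}/\theta_*$. Minimality therefore bounds $p_k$ below.

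Finally, \eqref{eq:grad} gives $\Delta_km_{k,k+1}\le\theta_*/(8t)$. With \eqref{eq:m}, this shows that $\mu$ lies in the box
\begin{equation}\label{eq:box}
c\le p_k\le2,\qquad1-C/t\le\Delta_k\le2.
\end{equation}

\paragraph{(b) Convexity on the box.} Let $s_i=8t(y-x_i)$. For $i\ne j$, let $\langle\cdot\rangle$ denote the average under the probability density $a_ia_j/(fm_{ij})$. Direct differentiation gives
\[
p_ip_j\,\partial_{p_i}\partial_{p_j}\calH=m_{ij},\qquad p_i\,\partial_{p_i}\partial_{x_j}\calH=m_{ij}\langle s_j\rangle,\qquad\partial_{x_i}\partial_{x_j}\calH=m_{ij}\langle s_is_j\rangle.
\]
The entries with $i=j$ follow from translation invariance, $\sum_j\partial_{x_j}\calH=0$, and homogeneity, $\sum_jp_j\partial_{p_j}\partial_{p_i}\calH=0$. Along a line with mass velocities $\alpha_ip_i$ and position velocities $\xi_i$, the second derivative is thus
\begin{equation}\label{eq:hess}
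\calH''=\sum_{i<j}m_{ij}\Big[-(\alpha_i-\alpha_j)^2+2(\xi_j-\xi_i)\big(\alpha_i\langle s_j\rangle-\alpha_j\langle s_i\rangle\big)-\langle s_is_j\rangle(\xi_j-\xi_i)^2\Big].
\end{equation}

Fix $i<j$ and put $D=x_j-x_i$. On $[x_i+\frac14,x_i+\frac38]$ we have $f\le Ca_i$, so $m_{ij}\ge c\,a_j(x_i+\frac14)$. For $y\le x_i+\frac14$, the derivative of $\log a_j$ is at least $4tD$. Hence for $y\le x_i+\frac18$,
\[
\frac{a_ia_j}{fm_{ij}}\le\frac{a_j}{m_{ij}}\le Ce^{-4tD(x_i+1/4-y)}.
\]
The symmetric bound holds for $y\ge x_j-\frac18$. These two tails contribute $\O(De^{-tD/2})$ to the averages of $1$, $|y-x_i|$, $|y-x_j|$ and $|y-x_i||y-x_j|$. Between the tails, $(y-x_i)(x_j-y)\ge\frac1{64}$. Therefore
\[
-\langle s_is_j\rangle\ge ct^2,\qquad|\langle s_i\rangle|+|\langle s_j\rangle|\le CtD.
\]
Completing the square in $\xi_j-\xi_i$ shows that the bracket in \eqref{eq:hess} is at least $-CD^2(\alpha_i^2+\alpha_j^2)$. By \eqref{eq:m} and \eqref{eq:box}, $\sum_{j\ne i}(x_j-x_i)^2m_{ij}\le C\theta_*/t$. Hence
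\[
\Phi''\ge\sum_i\alpha_i^2\,(p_i-C/t)\ge0.
\]

\paragraph{(c) Comparison with the lattice.} Let $\mu_0$ have unit masses at $1,\dots,N$. It lies in the box, so convexity gives $\Phi(\mu)\ge\Phi(\mu_0)-\|\nabla\Phi(\mu_0)\|_1$. At $\mu_0$, both derivatives in \eqref{eq:grad} are bounded uniformly in $k$ and $N$. By dominated convergence and the definitions of $E$ and $\theta_*$, they tend to zero as $\min\{k,N-k\}\to\infty$. Thus $\|\nabla\Phi(\mu_0)\|_1=\o(N)$. Likewise $\Phi(\mu_0)=\sum_k(e_k-E)/\theta_*-1=\o(N)$. Since $N\le n$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We first show that $\Gamma(h,t)\to E(t)$ as $h\to\infty$, for each fixed large $t$. Applying \eqref{eq:dec} to the discrete Gaussian, with the decoder $\hat P(i\mid y)=\varphi(y-i)/f^\bbZ(y)$, gives $\Gamma\le H(X\mid Y)\le E$.

For the converse, define
\[
\calJ_*(\mu)=\sum_ip_i\Big(1+\frac E{\theta_*}+\log\frac{g(x_i)}{p_i}\Big)-\frac{\calH(\mu)}{\theta_*}.
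\]
As in \eqref{eq:feas} and the proof of Theorem~\ref{thm:gap}, the quantity $1+(E-\Gamma)/\theta_*$ is at most the supremum of $\calJ_*$ over finitely supported separated measures.

Take such a measure $\mu$, and partition $\bbR$ into the intervals $[kn,(k+1)n)$. Each contains at most $2n$ atoms. Let $\mu_k$ be the restriction of $\mu$ to the $k$th interval, and let $G_k$ be the supremum of $g$ there. By \eqref{eq:split} and homogeneity,
\[
\calJ_*(\mu)\le\sum_{k:\,\mu_k\ne0}G_k\big(n-\Phi(\mu_k/G_k)\big)\le(n-\Phi_{2n})\Big(\frac1n\int_\bbR g+2g(0)\Big).
\]
As $h\to\infty$, we have $\int g\to1$ and $g(0)\to0$. Letting $n\to\infty$ afterwards, Proposition~\ref{prop:lattice} gives $\liminf_{h\to\infty}\Gamma\ge E$.

Now take $h=C_G(\snr)-b$. By \eqref{eq:large}, $t\to t_b=\frac{\pi e}4e^{2b}$, which is large when $b$ is. Since $\Gamma$ is monotone in $t$ and $E$ is continuous, $\Gamma\to E(t_b)$. At $t_b$ the noise has variance $e^{-2b}/(2\pi e)$ and differential entropy $-b$, so $E(t_b)=\int_0^1f_b\log f_b-b$. The theorem follows from $C_G-C_H=b+\Gamma$.
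\end{proof}

\section{Discussion and conclusion}

For entropies bounded away from zero, we have determined the gap $h-C_H$ up to a factor $1+\O(1/t)$ whenever it vanishes. The discrete Gaussian gives the correct exponent and, for fixed $h$, is the limit of the maximizers. Its constant is the arithmetic mean of the ratios $q_i/w_i$ under the weights $w_i$. Adjusting the spacings replaces this by the geometric mean $K_h$, and the converse shows that no other input does better.

Two regimes remain open. Our estimates are not uniform as $h\to0$, where neighboring masses become very unequal. Theorem~\ref{thm:limit} requires $b$ to exceed a constant that we have not computed. Its proof uses convexity for well-separated atoms, so a different argument would be needed when the noise is comparable to the lattice spacing.

\begin{thebibliography}{ABAK14}
\bibitem[ABAK14]{ABAK14} A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell and T.~Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. \emph{IEEE Trans. Inf. Theory} 60, 2014. arXiv:1212.6526.
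\bibitem[Ari72]{Ari72} S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inf. Theory} 18, 1972.
\bibitem[Bla72]{Bla72} R.~E.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inf. Theory} 18, 1972.
\bibitem[CG86]{CG86} W.~Chou and R.~B.~Griffiths. Ground states of one-dimensional systems using effective potentials. \emph{Phys. Rev. B} 34, 1986.
\bibitem[CPW18]{CPW18} F.~P.~Calmon, Y.~Polyanskiy and Y.~Wu. Strong data processing inequalities for input constrained additive noise channels. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem[FTC00]{FTC00} G.~D.~Forney, M.~D.~Trott and S.-Y.~Chung. Sphere-bound-achieving coset codes and multilevel coset codes. \emph{IEEE Trans. Inf. Theory} 46, 2000.
\bibitem[GST25]{GST25} A.~Girish, S.~Shamai and E.~Telatar. On entropy-constrained Gaussian channel capacity via the moment problem. arXiv:2501.13814, 2025.
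\bibitem[GST26]{GST26} A.~Girish, S.~Shamai and E.~Telatar. High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity. arXiv:2601.09864, 2026.
\bibitem[KP93]{KP93} F.~R.~Kschischang and S.~Pasupathy. Optimal nonuniform signaling for Gaussian channels. \emph{IEEE Trans. Inf. Theory} 39, 1993.
\bibitem[LB14]{LB14} C.~Ling and J.-C.~Belfiore. Achieving AWGN channel capacity with lattice Gaussian coding. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem[Mak06]{Mak06} A.~M.~Makowski. On the optimality of uniform pulse amplitude modulation. \emph{IEEE Trans. Inf. Theory} 52, 2006.
\bibitem[WV10]{WV10} Y.~Wu and S.~Verd\'u. The impact of constellation cardinality on Gaussian channel capacity. \emph{Proc. 48th Allerton Conference on Communication, Control, and Computing}, 2010.
\end{thebibliography}

\end{document}
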